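\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}
\usepackage[ruled,linesnumbered]{algorithm2e}
\SetKwInOut{Parameter}{Parameters}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Sharp computational limits for sparse and robust independent component analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately a fixed number of non-Gaussian sources with $s$-sparse loadings can be extracted from $p$ variables, when the remaining sources are Gaussian, the mean and covariance matrix are unknown, and a fraction $\eps<1/2$ of the observations are arbitrary outliers. The answer is given, for every sub-exponential signal distribution, by a moment problem that involves neither $p$ nor $s$. A deterministic polynomial-time algorithm reaches the accuracy given by the problem of order $2m$ from $s^{2m}$ observations, up to logarithmic factors, using a bounded number of sparse components. For $p\ge s^2$ and all but countably many $\eps$, no efficient statistical query algorithm does better until the sample size is nearly $s^{2m+2}$. This yields exact computational breakdown points. For a symmetric source with excess kurtosis $\kappa\ge0$ and about $s^4$ observations, the breakdown point is $\kappa/(3\kappa+6)$. For $\kappa<0$ it is zero, and about $s^6$ observations are needed under any positive contamination.
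\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Independent component analysis (ICA) searches for the linear combinations of the observed variables that carry non-Gaussian signal. When the variables are many, one would like these combinations to involve only a few of them and to be insensitive to outliers. Heinonen and Virta \cite{HV} combined the two requirements in sparse invariant coordinate selection (SICS), which adds an $\ell_1$-penalty to the joint diagonalization of two robust scatter matrices \cite{OSE,TCDO}. They proved, in fixed dimension, that the first component is consistent and that the estimate stays bounded under contamination. The regime $n,p\to\infty$ was left for future work.

A bounded estimate may still have lost the sources. In this article we ask how much of each source a computationally feasible method can retain, given the sample size $n$, the sparsity $s$ and the fraction $\eps$ of outliers. We use the model
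\begin{align}\label{eq:model}
x=\Omega\begin{pmatrix}z\\ g\end{pmatrix}+\mu,
\end{align}
where $\Omega\in\R^{p\times p}$ and $\mu\in\R^p$ are unknown, $z$ holds a fixed number $k$ of signal sources, $g$ is standard normal, and the first $k$ rows of $\Omega^{-1}$ are sparse. The simulations in \cite{HV} have this form with $k=2$ or $k=3$. Without sparsity, \eqref{eq:model} is the model of non-Gaussian component analysis \cite{BKSSM}. Our question is a computationally constrained version of Huber's minimax bias problem \cite{Huber}.

Earlier work covers parts of it. For dense loadings and clean data, Auddy and Yuan \cite{AY} showed that about $p^2$ observations suffice for polynomial-time ICA and are necessary for low-degree methods. Robust ICA in polynomial time was considered in \cite{LRV}. Kothari and Steurer \cite{KS} obtained dimension-free error bounds for small $\eps$ from $p^{O(1)}$ observations. Robust sparse estimation has mostly been studied for means and principal components \cite{BDLS,DKKPS,DKKPP}, with statistical query lower bounds in \cite{DKS,DKKPP}. These results describe the order of the error for small $\eps$. We know of no earlier result on robust ICA, sparse or dense, in which algorithmic and lower bounds agree both in the exponent of the sample size and in the exact contamination level. \ref{sec:table} gives a short comparison.

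Closest to our technique is work on multi-index regression. Diakonikolas, Iakovidis, Kane and Zarifis \cite{DIKZ} and Diakonikolas, Iakovidis, Kane and Ren \cite{DIKR} enlarge a subspace step by step, using moments conditional on the part already found, and prove that matching conditional moments cause hardness. Damian, Lee and Bruna \cite{DLB} obtain sharp sample exponents for such models. We borrow this scheme. In those papers the covariates are exactly standard normal, so the conditional moment tensors are automatically bounded. Here the outliers can control these tensors, and no reference covariance matrix is known.

Several other ideas are also taken from the literature. Filtering is due to \cite{DKKLMS16}, its use to confine additive outliers to a small subspace to \cite{DKKLMS18}, and its application to the largest entries of a moment matrix to \cite{DKKPS}. The lower bound builds on the hidden direction construction of \cite{DKS}. It uses duality between polynomials and moment matching, as in \cite{DKPZ}, and avoids a $\chi^2$-condition by expanding the query instead of the density, as in \cite{DKRS}.

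The contributions are as follows.
\begin{itemize}
\item We define a moment problem in dimension $2k$ that describes the stages at which outliers can stop a search for the sources.
\item We give a polynomial-time algorithm that is stopped by nothing else. With moments of order $2m$, it needs $s^{2m}$ observations up to logarithmic factors. It allows $p\gg n$ and any $\eps<1/2$, and does not need prewhitening or distinct kurtoses.
\item We prove that statistical query algorithms are stopped at the same stages until $n$ is nearly $s^{2m+2}$. The attainable accuracy is thus a step function of $\ln n/\ln s$ that can jump only at even integers.
\item For independent sources we express the resulting breakdown points through a small generalized eigenvalue problem. Of the two sources in the main simulation of \cite{HV}, the Laplace source tolerates exactly $20\%$ of outliers at $n\approx s^4$. The uniform source tolerates none, and with $6\%$ of outliers it needs $n$ to be at least nearly $s^8$.
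\end{itemize}

Section~\ref{sec:background} contains the definitions and Section~\ref{sec:main} the algorithm and the main results. Section~\ref{sec:example} works out the example, and Section~\ref{sec:discussion} discusses limitations. The longer proofs are in the appendices. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Euclidean, Frobenius and spectral norms, $\phi_1$ for the largest eigenvalue and $\preceq$ for the Loewner order. An index set as a subscript denotes restriction to those entries.

\section{Theoretical background}\label{sec:background}

\subsection{The model and the accuracy of a projection}

Throughout, $z\in\R^k$ has zero mean, covariance matrix $I_k$ and $\E\exp(c\|z\|)<\infty$ for some $c>0$. Its distribution is fixed while $p$, $s$ and $n$ grow. Its components need to be independent only in Section~\ref{sec:breakdown}, so Gaussian location mixtures with a common covariance matrix are covered too. The letter $g$ denotes a standard normal vector independent of $z$, with dimension given by the context.

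\begin{definition}
For $p>k$ and $K\ge1$, the class $\mathcal M(p,s,K)$ consists of the distributions \eqref{eq:model} such that the singular values of $\Omega$ lie in $[1/K,K]$ and each of the first $k$ rows of $\Omega^{-1}$ has at most $s$ non-zero elements. We denote the matrix of these rows by $W^\top$, so that $z=W^\top(x-\mu)$, and put $\Sigma=\Omega\Omega^\top$.
\end{definition}

\begin{definition}
An \emph{$\eps$-contaminated sample} of size $n$ is formed by drawing $n_0\ge(1-\eps)n$ independent copies of $x$, called the clean observations, adding $n-n_0$ arbitrary points that may depend on them, and shuffling.
\end{definition}

For a matrix $B$ with $p$ rows, let $R(B)$ be the covariance matrix of the best linear predictor of $z$ from $B^\top x$. Then $0\preceq R(B)\preceq I_k$, and $R(B)_{jj}$ is the squared multiple correlation between the $j$th source and the extracted components. Adding columns to $B$ can only increase $R(B)$.

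If $B\in\R^{p\times k}$ has full rank and $R=R(B)$, then $B^\top x$ can be standardized and rotated into a vector $t$ with $\Cov(t,z)=R^{1/2}$, by the polar decomposition. The difference $t-R^{1/2}z$ involves only Gaussian sources. Hence the joint distribution of $t$ and $z$ is given by
\begin{align}\label{eq:channel}
t=R^{1/2}z+(I_k-R)^{1/2}g .
\end{align}

\subsection{Masking by outliers}

Suppose that a method has found $t$. The outliers can hide the rest of $z$ if they make its conditional moments given $t$ look like those of a Gaussian linear regression. To quantify this, write $\gamma_\Gamma(q)=\E q(\Gamma^{1/2}g)$ for $\Gamma\succeq0$. For a fixed integer $m\ge1$, let $\mathcal Q(\Gamma)$ be the set of non-negative polynomials $q$ on $\R^k$ of degree at most $2m$ with $\gamma_\Gamma(q)\le1$.

\begin{definition}\label{def:mask}
For $0\preceq R\preceq I_k$ and $t$ as in \eqref{eq:channel}, the \emph{masking cost} of order $2m$ is
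\begin{align}\label{eq:cost}
\Lambda_m(R)=\inf_{a,L,\Gamma}\ \E\Big[\sup_{q\in\mathcal Q(\Gamma)}\E\{q(z-a-Lt)\mid t\}\Big],
\end{align}
where $a\in\R^k$, $L\in\R^{k\times k}$ and $\Gamma\succeq0$. The \emph{masked set} is $\mathcal R_m(\eps)=\{R:(1-\eps)\Lambda_m(R)\le1\}$.
\end{definition}

Informally, $\Lambda_m(R)$ is the total mass to which the clean distribution must be topped up before the conditional moments become Gaussian; see Lemma~\ref{lem:mask}. We have $\Lambda_m\ge1$ and $\Lambda_m(I_k)=1$. By Lemma~\ref{lem:witness}, the set $\mathcal R_m(\eps)$ is compact.

\subsection{Measuring computational difficulty}

We state the lower bound in the statistical query model \cite{FGRVX}, in which an algorithm sees the data only through averages.

\begin{definition}
A \emph{statistical query (SQ) algorithm with sample size $n$} chooses measurable functions $f:\R^p\to[0,1]$, adaptively and possibly at random. If $f$ has expectation $\pi$ under the data distribution, then any number within $\max[1/n,\{\pi(1-\pi)/n\}^{1/2}]$ of $\pi$ is a valid answer to the query $f$.
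\end{definition}

\section{Sparse and robust ICA in high dimensions}\label{sec:main}

\subsection{Algorithm}

For a symmetric matrix $\Sigma'$, let the Hermite tensor $H^{(j)}(x;\Sigma')$ be the $j$th derivative of $u\mapsto\exp(u^\top x-u^\top\Sigma'u/2)$ at $u=0$. Its entries $H_\alpha(x;\Sigma')$ are indexed by the tuples $\alpha\in\{1,\dots,p\}^j$. The algorithm keeps weights $\omega_i\in[0,1]$ for the observations, and $\Eh$ denotes the weighted average, $\Eh f=\sum_i\omega_if(x_i)/\sum_i\omega_i$.

The weights are changed only by the routine $\textsc{Filter}(\Phi,\theta)$, where $\Phi$ is a vector-valued function of $x$. If the weighted covariance matrix of $\Phi$ has spectral norm at most $\theta$, the routine \emph{passes} and does nothing. Otherwise it takes a leading unit eigenvector $v$ and lets $\tau_i$ be the squared distance of $v^\top\Phi(x_i)$ from the unweighted median of these $n$ values. It then multiplies each $\omega_i$ by $1-\tau_i/\max\{\tau_{i'}:\omega_{i'}>0\}$.

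Algorithm~\ref{alg} builds a tree whose nodes are $p\times k$ matrices with orthonormal columns, called frames. Its sparsity budget at depth $d$ is $s_d=k(s+1)(1+2m|\mathcal C|l_1l_2)^d$. The parameter $N$ is of order $s^{2m}$. The other parameters do not depend on $n$, $p$ or $s$, and all are specified in \ref{sec:proof1}.

\begin{algorithm}[h]
\caption{Filtered conditional moment search}\label{alg}
\KwData{Observations $x_1,\dots,x_n\in\R^p$, sparsity $s$}
\Parameter{Order $2m$, finite grid $\mathcal C$ of cubes in $\R^k$, thresholds $\theta_1,\theta_2,\theta_3$, integers $N,l_1,l_2,d_*$, radius $\delta_*$}
\KwResult{A list of frames}
Set all weights to one and let the root be $(e_1,\dots,e_k)$\;
\For{each node $B$ of depth $d<d_*$}{
Compute the weighted mean $\hat\mu$ and covariance matrix $\hat\Sigma$\;\label{line:start}
$\hat t(x)=(B^\top\hat\Sigma B)^{-1/2}B^\top(x-\hat\mu)$, \ $A=\hat\Sigma B(B^\top\hat\Sigma B)^{-1/2}$, \ $\Sigma_B=\hat\Sigma-AA^\top$\;
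\For{each cube $c\in\mathcal C$, with center $t_c$, and each $j\in\{1,\dots,2m\}$}{
$\mu_c=\hat\mu+At_c$, \ $M=\Eh\{\I(\hat t\in c)H^{(j)}(x-\mu_c;\Sigma_B)\}$\;
Let $J$ index the $N$ entries of $M$ largest in absolute value (all, if there are fewer), and let $T$ be $M$ with the other entries set to zero\;
Let $I$ consist of the indices occurring in $J$ and those of the non-zero rows of $B$, and let $\mathcal P$ consist of the pairs of indices occurring in a common tuple of $J$\;
Run $\textsc{Filter}(\Phi_i,\theta_i)$ for $i=1,2,3$ in turn, where $\Phi_1=x_I$, $\Phi_2=\{(x-\hat\mu)(x-\hat\mu)^\top\}_{\mathcal P}$ and $\Phi_3=H^{(j)}(x-\mu_c;\Sigma_B)_J$. As soon as one does not pass, restart the node from line~\ref{line:start}\;
Store the first $l_1$ left singular vectors (all, if there are fewer) of $T$, viewed as a $p\times p^{j-1}$ matrix, keeping in each only the $l_2s_d$ entries largest in absolute value\;
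}
Let the children of $B$ be a $\delta_*$-net, in spectral norm, of the frames in the span of $B$ and the vectors stored at this node\;
}
\Return{all nodes}\;
\end{algorithm}

\subsection{Accuracy of the algorithm}

\begin{theorem}\label{theo:upper}
Fix the distribution of $z$, an integer $m\ge1$, $\eps\in[0,1/2)$, $K\ge1$ and $\eta\in(0,1)$. There are a constant $C$ and a choice of parameters such that the following holds for every distribution in $\mathcal M(p,s,K)$ whenever
\[
n\ge C s^{2m}\ln^{4m+4}(np).
\]
With probability at least $1-\eta$ over the clean observations, for every $\eps$-contaminated sample formed from them, Algorithm~\ref{alg} returns at most $C$ frames with at most $Cs$ non-zero rows each, and one of these frames satisfies
\[
\|R(B)-R\|_2\le\eta\quad\text{for some }R\in\mathcal R_m(\eps).
\]
The running time is $O(n^2p^{2m}+n^4)$, counting eigendecompositions at cubic cost.
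\end{theorem}

The proof, given in \ref{sec:proof1}, makes no attempt to estimate the clean moments accurately. It combines two weaker facts. First, if $R(B)$ is not masked, then some non-negative polynomial of the unexplained part of $z$ has too large a mean for a Gaussian vector. Added points cannot cancel a non-negative contribution, so one of the tensors $M$ is non-negligible along the unexplained loadings. Second, filters with very high thresholds lose almost no clean data and yet bound $\|T\|_F$. A tensor of bounded norm has only a bounded number of important directions, so we can afford to follow them all, including those planted by the outliers. The filters inspect only $O(s^{2m})$ features at a time, and this determines the sample size.

\subsection{Optimality of the algorithm}

The next theorem, proven in \ref{sec:proof2}, shows that every strictly masked $R$ is a real obstacle.

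\begin{theorem}\label{theo:lower}
Fix the distribution of $z$, an integer $m\ge1$, $\eps,\eta\in(0,1)$ and a matrix $R$ with $(1-\eps)\Lambda_m(R)<1$. There are $K\ge1$ and $c>0$ such that the following holds for all large $s$, all $p\ge s^2$ and all $n\le s^{2m+2-\eta}$. Consider any SQ algorithm with sample size $n$ that makes at most $\exp(s^c)$ queries and returns a matrix $B$ with at most $s$ columns. Then there are $P\in\mathcal M(p,s,K)$, a distribution $Q$ and valid answers for $(1-\eps)P+\eps Q$ under which
\[
R(B)\preceq R+\eta I_k
\]
with probability at least $1-\eta$.
\end{theorem}

To combine the theorems, define for the $j$th source
\[
\rho_{m,j}(\eps)=\min\{R_{jj}:R\in\mathcal R_m(\eps)\}.
\]
This function is non-increasing, so it has at most countably many discontinuities.

\begin{corollary}\label{cor:exact}
Let $\eps\in(0,1/2)$ be a continuity point of $\rho_{m,j}$ and let $\eta\in(0,1)$. Let $s\to\infty$, $s^2\le p\le s^{O(1)}$ and $n=\lceil s^\xi\rceil$, where $2m<\xi<2m+2$.
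\begin{itemize}
\item[(i)] For every $K$, a polynomial-time algorithm returns a matrix $B$ with $O(1)$ columns and $O(s)$ non-zero rows such that $R(B)_{jj}\ge\rho_{m,j}(\eps)-\eta$ with probability at least $1-\eta$.
\item[(ii)] For large enough $K$, every SQ algorithm with polynomially many queries and at most $s$ output columns has, in the worst case, $R(B)_{jj}\le\rho_{m,j}(\eps)+\eta$ with probability at least $1-\eta$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), concatenate the frames of Theorem~\ref{theo:upper}. For (ii), choose $\eps'<\eps$ and $R\in\mathcal R_m(\eps')$ with $R_{jj}\le\rho_{m,j}(\eps)+\eta/2$. Then $(1-\eps)\Lambda_m(R)<1$, and Theorem~\ref{theo:lower} applies with any tolerance smaller than $\min(\eta/2,2m+2-\xi)$.
\end{proof}

The same argument applies to every continuous non-decreasing function of $R$, such as its trace or its smallest eigenvalue.

\subsection{Computational breakdown points}\label{sec:breakdown}

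For a scalar random variable $y$, let $G_m(y)=(\E y^{i+i'})_{i,i'=0}^m$ be its moment matrix. Define
\begin{align}\label{eq:bdp}
\lambda_m^*(z_j)=\min_{a\in\R,\,b\ge0}\phi_1\{G_m(g)^{-1}G_m(a+bz_j)\},\qquad \eps_m^*(z_j)=1-\frac1{\lambda^*_m(z_j)}.
\end{align}
The minimum exists because the eigenvalue is continuous and at least $a^2+b^2$. As in invariant coordinate selection, two matrices are compared through their generalized eigenvalues, but here they have size $m+1$ and describe a single source. The following result is proven in \ref{sec:proof3}.

\begin{theorem}\label{theo:bdp}
Let the components of $z$ be independent.
\begin{itemize}
\item[(i)] We have $\rho_{m,j}(\eps)>0$ if and only if $\eps<\eps^*_m(z_j)$.
\item[(ii)] If $\eps_m^*(z_j)>0$, then $\rho_{m,j}(\eps)\to1$ as $\eps\to0$.
\item[(iii)] Let $z_j$ be non-Gaussian and let $r\ge3$ be the lowest order beyond two at which its cumulant is non-zero. Then $\eps^*_m(z_j)>0$ if and only if either $2m>r$, or $2m=r$ and this cumulant is positive.
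\item[(iv)] If $z_j$ is symmetric with excess kurtosis $\kappa\ge0$, then $\eps_2^*(z_j)=\kappa/(3\kappa+6)$.
\end{itemize}
\end{theorem}

Within the range $\eps<1/2$, the number $\eps_m^*(z_j)$ is therefore the exact contamination level at which the $j$th source is lost, for sample sizes between $s^{2m}$ and $s^{2m+2}$. It does not depend on the other sources.

\section{Example: Laplace and uniform sources}\label{sec:example}

Let $z_1$ be Laplace and $z_2$ uniform, independent and standardized, as in the first simulation study of \cite{HV}. In this section we suppress factors $s^{o(1)}$, and necessity refers to SQ algorithms.

The Laplace source has $\kappa=3$, so $\eps_2^*(z_1)=1/5$. With $s^4$ observations, a positive share of its variance is recovered for every $\eps<1/5$, and almost all of it for small $\eps$. For $\eps>1/5$, at least $s^6$ observations are necessary. The critical outliers are moderate in size: placing $20\%$ of the mass at $\pm\sqrt6$ gives variance $2$ and fourth moment $12$, as for a normal distribution.

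The uniform source has negative excess kurtosis, so $\eps_2^*(z_2)=0<\eps_3^*(z_2)$. Thus $s^6$ observations are necessary for every $\eps>0$ and sufficient for small $\eps$. To bound the next threshold, use $\E z_2^4=9/5$ and $\E z_2^6=27/7$, and take $a=0$ and $b^2=17/25$. The even and odd blocks of $(17/16)G_3(g)-G_3(bz_2)$ are
\[
\begin{pmatrix}0.0625&0.3825\\0.3825&2.35518\end{pmatrix}\quad\text{and}\quad
\begin{pmatrix}0.3825&2.35518\\2.35518&14.724\ldots\end{pmatrix}.
\]
Both are positive definite. Hence $\eps_3^*(z_2)\le1/17$, and $s^8$ observations are necessary at $\eps=0.06$.

Finally, the choice $a=b=0$ in \eqref{eq:bdp} gives $\lambda_3^*\le3/2$ for every distribution. With more than one third of outliers, every source thus requires at least $s^8$ observations.

\section{Discussion}\label{sec:discussion}

In SICS, sparsity and robustness are tuned separately. The results above show that their costs interact in high dimensions, since the contamination level determines the power of $s$ in the sample size. The dimension still enters only through logarithms.

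The results have several limitations. The lower bound is unconditional for SQ algorithms, but it is only evidence about general polynomial-time algorithms. The number of non-Gaussian sources is fixed, and sharpness is shown for $s\le\sqrt p$. Outliers are added to the data; an adversary who may also delete chosen observations is not covered. The algorithm reduces the data to a bounded number of sparse components, and we have not studied the fixed-dimensional problem of choosing exactly $k$ of them. Its constants depend on the distribution of $z$ through a compactness argument and are not explicit, so it should be read as a proof of attainability. Finding a practical method with the breakdown points \eqref{eq:bdp}, and allowing $k$ to grow with $p$, are natural next problems.

\appendix

\section{Comparison with earlier guarantees}\label{sec:table}

\begin{table}[h]
\centering\footnotesize
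\begin{tabular}{r|c|c|c|c}
\hline
Reference & Non-Gaussian sources & Sample size & Outliers & Computational lower bound\\ \hline
SICS \cite{HV} & up to $p$ & $p$ fixed & bounded estimate & --\\
\cite{AY} & $p$ & $p^2$ & none & low-degree, matching exponent\\
\cite{KS} & $p$ & $p^{O(1)}$ & small $\eps$ & --\\
This article & fixed $k$ & $s^{2m}$ & any $\eps<1/2$, added & SQ, matching exponent and accuracy\\ \hline
\end{tabular}
\caption{Guarantees for ICA, with logarithmic factors omitted.}
\end{table}

\section{Proof of Theorem \ref{theo:upper}}\label{sec:proof1}

Constants may depend on the quantities fixed in the theorem, but never on $n$, $p$ or $s$. When a function depends on the data, $\E$ refers to a fresh copy of $x$ with the data held fixed. The norm of a polynomial is the Euclidean norm of its coefficients. We use repeatedly that, by \eqref{eq:model}, each $L^r$-norm of an affine function of $x$ is at most a constant times its $L^2$-norm.

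We first compactify the parameters in \eqref{eq:cost}. For $\vartheta=(R,S,L,a)$ with $0\preceq S\preceq I_k$, and $t$ as in \eqref{eq:channel}, put
\[
y=Sz+Lt+a,\qquad \Lambda(\vartheta)=\E\Big[\sup_{q\in\mathcal Q(I_k-S^2)}\E\{q(y)\mid t\}\Big].
\]
A map $t\mapsto q_t\in\mathcal Q(I_k-S^2)$ is called an \emph{$M_0$-witness} if its norm and its Lipschitz constant are at most $M_0$.

\begin{lemma}\label{lem:witness}
We have $\Lambda_m(R)=\min_{S,L,a}\Lambda(R,S,L,a)$, and $\Lambda_m$ is lower semicontinuous. Moreover, there are $M_0,\delta>0$ such that, whenever $R$ has spectral distance at least $\eta$ from $\mathcal R_m(\eps)$ and $\E\|y\|^2\le4k$, some $M_0$-witness satisfies $(1-\eps)\E q_t(y)\ge1+4\delta$.
\end{lemma}

\begin{proof}
For invertible $S$, the substitution $y\mapsto S^{-1}y$ gives the expression in \eqref{eq:cost} with $\Gamma=S^{-2}-I_k$, and every $\Gamma\succeq0$ arises in this way.

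Next let $S$ be singular and $\Lambda(\vartheta)<\infty$, and let $\mathcal E$ be the range of $I_k-S^2$. For $v\perp\mathcal E$, all positive multiples of $(v^\top y)^2$ belong to $\mathcal Q(I_k-S^2)$, so $y\in\mathcal E$ almost surely. The restrictions to $\mathcal E$ of the members of $\mathcal Q(I_k-S^2)$ form a bounded set, since the Gaussian $L^1$-norm is a norm on polynomials on $\mathcal E$. Let $\Pi$ project onto $\ker S\subset\mathcal E$. Replacing $y$ by $y+h\Pi z$, with the same set of polynomials, then changes the cost by $O(h)$. As $S+h\Pi$ is invertible for $h>0$, the new cost is at least $\Lambda_m(R)$. Thus singular $S$ do not lower the infimum.

Suppose now that $\Lambda(\vartheta_0)>\lambda$. Monotone convergence along a countable dense subset of $\mathcal Q(I_k-S^2)$ gives polynomials $q_1,\dots,q_l$ in this set and indicator functions $\chi_i$ of a partition such that $q_t=\sum_i\chi_i(t)q_i$ satisfies $\E q_t(y)>\lambda$. Approximate $(\chi_1,\dots,\chi_l)$ in $L^2$ by a Lipschitz map and project this map onto the simplex. Then multiply $q_t$ by a constant slightly below one. The result is a bounded Lipschitz map with $\E q_t(y)>\lambda$ and $\sup_t\gamma_{I_k-S^2}(q_t)<1$. Both left-hand sides are continuous in $\vartheta$, so the same witness works in a neighborhood of $\vartheta_0$.

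In particular, $\Lambda$ is lower semicontinuous. The polynomial $\|y\|^2/k$ shows that $\Lambda(\vartheta)\ge\E\|y\|^2/k$, which tends to infinity with $(L,a)$, uniformly in $R$ and $S$. This proves the first sentence of the lemma. The parameters in the second sentence form a compact set on which $(1-\eps)\Lambda>1$, and a finite cover by the neighborhoods above gives $M_0$ and $\delta$.
\end{proof}

The next two lemmas control the features given to the filters on the clean data.

\begin{lemma}\label{lem:change}
Let $v$ be supported on a set $J$ of tuples of length at most $2m$. Let $I$ contain the indices, and $\mathcal P$ the pairs of indices, that occur within a tuple of $J$. For every $h\in\R^p$ and all symmetric $\Sigma'$ and $E$,
\[
\sum_\alpha v_\alpha H_\alpha(x+h;\Sigma'-E)=\sum_\beta v'_\beta H_\beta(x;\Sigma'),\qquad \|v'\|\le C_m(1+\|h_I\|+\|E_{\mathcal P}\|_F)^{2m}\|v\|,
\]
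where $v'$ is supported on the subtuples of tuples in $J$, and $C_m$ depends only on $m$.
\end{lemma}

\begin{proof}
The left-hand side does not involve $h$ outside $I$ or $E$ outside $\mathcal P$, so we set those entries to zero. The change of arguments multiplies the generating function by $\exp(u^\top h+u^\top Eu/2)$. By the product rule, $H^{(j)}(x+h;\Sigma'-E)$ is a sum of boundedly many tensors $H^{(j_1)}(x;\Sigma')\otimes h^{\otimes j_2}\otimes E^{\otimes j_3}$, $j_1+j_2+2j_3=j$, with permuted indices. Contraction with $h^{\otimes j_2}\otimes E^{\otimes j_3}$ multiplies the norm of a coefficient tensor by at most $\|h\|^{j_2}\|E\|_F^{j_3}$.
\end{proof}

\begin{lemma}\label{lem:rip}
Let $\Psi(x)$ be the vector of all $H_\alpha(x-\mu;\Sigma)$ with $\alpha$ of length $0,\dots,2m$. There is a constant $\sigma_0\ge1$ such that, for any $N'\ge2$ with $n\ge N'\ln^{4m+4}(np)$, with probability at least $1-\eta/2$,
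\[
\sum_{i\text{ clean}}\{v^\top\Psi(x_i)\}^2\le n\sigma_0^2\|v\|^2\quad\text{for all $v$ with at most $N'$ non-zero elements.}
\]
\end{lemma}

\begin{proof}
Write $x-\mu=\Omega_1z+G$, where $\Omega_1$ holds the first $k$ columns of $\Omega$ and $G\sim N(0,\Sigma_0)$ with $\Sigma_0=\Sigma-\Omega_1\Omega_1^\top$. The tensors $H^{(j)}(G;\Sigma_0)$ of different orders are orthogonal, and $\E\langle T,H^{(j)}(G;\Sigma_0)\rangle^2\le j!K^{2j}\|T\|_F^2$. Apply Lemma~\ref{lem:change} conditionally on $z$, with $h=\Omega_1z$ and $E=-\Omega_1\Omega_1^\top$. As $\|h\|\le K\|z\|$ and $\|E\|_F\le\sqrt kK^2$, we get $\E(v^\top\Psi)^2\le C\|v\|^2$ for all $v$. The coordinates of $x-\mu$ are uniformly sub-exponential, so also $\E\max_{i\text{ clean}}\|\Psi(x_i)\|_\infty^2\le C\ln^{4m}(np)$.

We use the inequality of Rudelson and Vershynin \cite{RV}, in the form of \cite[Proposition 5.73]{V12}. For $a_1,\dots,a_n\in\R^l$ with $\|a_i\|_\infty\le b$, independent random signs $\varsigma_i$ and $2\le N'\le l$,
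\[
\E\max_{|J|\le N'}\Big\|\sum_i\varsigma_i(a_i)_J(a_i)_J^\top\Big\|_2\le Cb\sqrt{N'}\ln(N')\sqrt{\ln l\,\ln n}\ \max_{|J|\le N'}\Big\|\sum_i(a_i)_J(a_i)_J^\top\Big\|_2^{1/2}.
\]
We may assume that $N'$ does not exceed the dimension of $\Psi$. Let $Z$ be the supremum of the clean average of $(v^\top\Psi)^2$ over $N'$-sparse unit vectors. Symmetrization and the Cauchy--Schwarz inequality give $\E Z\le C+C\{N'\ln^{4m+4}(np)/n\}^{1/2}(\E Z)^{1/2}$. Hence $\E Z$ is bounded by a constant that does not depend on $N'$, and Markov's inequality completes the proof.
\end{proof}

Let $\zeta\in(0,1/2-\eps]$. We call the weights \emph{good} if the clean observations account for at most a fraction $\zeta$ of the total weight removed so far. Under good weights the clean observations have lost weight at most $\zeta n$ and retain at least $n/2$.

\begin{lemma}\label{lem:filter}
Let the weights be good. Suppose that, for some vector $\varphi$, we have $\sum_{i\text{ clean}}[v^\top\{\Phi(x_i)-\varphi\}]^2\le n\sigma^2$ for all unit vectors $v$, and let $\theta=12\sigma^2/\{(1-2\eps)\zeta\}$. If $\textsc{Filter}(\Phi,\theta)$ passes, then $\Eh\{v^\top(\Phi-\varphi)\}^2\le9\theta$ for all unit vectors $v$. Otherwise the new weights are good and at least one more of them is zero.
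\end{lemma}

\begin{proof}
Suppose that the routine passes and put $\bar\varphi=\Eh\Phi$. Write $\bar\varphi-\varphi=\{\bar\varphi-\Phi(x_i)\}+\{\Phi(x_i)-\varphi\}$ and take the weighted sum of squares over the clean observations. This gives $(n/2)\{v^\top(\bar\varphi-\varphi)\}^2\le2n\theta+2n\sigma^2\le4n\theta$. Adding the weighted variance proves the first claim.

Suppose that it does not pass. At least $(1/2-\eps)n$ clean values of $v^\top\Phi$ are at least as far from $v^\top\varphi$ as the median is. So the squared distance between the median and $v^\top\varphi$ is at most $2\sigma^2/(1-2\eps)$, and $\sum_{i\text{ clean}}\tau_i\le6n\sigma^2/(1-2\eps)=\zeta n\theta/2$. On the other hand, $\sum_i\omega_i\tau_i>n\theta/2$. The weight removed from $x_i$ is proportional to $\omega_i\tau_i$, so the clean share of it is at most $\zeta$. An observation attaining the maximum in the update gets weight zero.
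\end{proof}

We also need one-sided control of non-negative functions. Call $F$ \emph{admissible} if $F(x)=\sum_c\I\{\ell(x)\in c\}\,q_c\{\ell_c(x)\}$. Here the sum is over at most $n_c$ disjoint boxes $c\subset\R^k$, possibly unbounded, the $q_c$ are non-negative polynomials of degree at most $2m$, and $\ell,\ell_c:\R^p\to\R^k$ are affine maps that together involve at most $\bar s$ coordinates.

\begin{lemma}\label{lem:tail}
Let $n\ge C\bar s\ln p$, where $C$ may depend also on $\zeta$ and $n_c$. With probability at least $1-\eta/2$, for all good weights and all admissible $F$,
\begin{align}\label{eq:onesided}
\Eh F\ge(1-\eps)\E F-3\sqrt\zeta\,(\E F^2)^{1/2}.
\end{align}
If $\zeta\le\zeta_0$, a constant depending only on the distribution of $z$, then on the same event
\begin{align}\label{eq:affine}
\E\ell^2\le4\Eh\ell^2\quad\text{for every real affine function $\ell$ of at most $\bar s$ coordinates.}
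\end{align}
\end{lemma}

\begin{proof}
Consider the sets $\{x:\ell(x)\in c,\ q(\ell'(x))>u\}$. For fixed coordinates, they are described by $2k+1$ polynomial inequalities of bounded degree with $O(\bar s)$ real parameters. Such a class has Vapnik--Chervonenkis dimension $O(\bar s)$ \cite{GJ}. The union over the at most $p^{\bar s}$ choices of coordinates has dimension $O(\bar s\ln p)$. For a class of dimension $V$, the expected maximal deviation between frequencies and probabilities is $O(\sqrt{V/n})$ \cite[Theorem 8.3.23]{V18}. With the stated probability, this deviation is therefore at most $\zeta/n_c$ for the clean observations.

Integrating over the level and summing over the boxes shows that the clean average of $\min(F,u)$ is at least $\E\min(F,u)-\zeta u$ for every $u>0$. Since $F\ge0$ and $\sum_i\omega_i\le n$,
\[
\Eh F\ge\frac1n\sum_{i\text{ clean}}\omega_i\min\{F(x_i),u\}\ge(1-\eps)\E\min(F,u)-2\zeta u\ge(1-\eps)\E F-\frac{\E F^2}{u}-2\zeta u.
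\]
The choice $u=(\E F^2/\zeta)^{1/2}$ gives \eqref{eq:onesided}. For \eqref{eq:affine}, take $F=\ell^2$ and use $(\E\ell^4)^{1/2}\le C\E\ell^2$.
\end{proof}

\paragraph{Choice of the grid and the thresholds}
The order of the choices matters, because $\zeta$ must not depend on the thresholds. Take $M_0$ and $\delta$ from Lemma~\ref{lem:witness}. There is an envelope $Y=CM_0(2+\|y\|)^{2m}$ such that every $M_0$-witness satisfies
\begin{align}\label{eq:envelope}
q_{t'}(y')\le Y,\qquad|q_{t'}(y')-q_t(y)|\le hY\qquad\text{whenever }\|t'-t\|,\|y'-y\|\le h\le1.
\end{align}
Let $C_1$ bound $(\E Y^2)^{1/2}$ for all affine functions $y$ of $x$ with $\E\|y\|^2\le4k$. Put
\[
h=\min(1,\delta/C_1),\qquad r_0=2\sqrt kC_1/\delta,\qquad \zeta=\min\{\zeta_0,\ 1/2-\eps,\ \delta^2/(9C_1^2)\}.
\]
Define $\theta_i=12\sigma_i^2/\{(1-2\eps)\zeta\}$ successively from
\[
\sigma_1=\sigma_0,\quad\sigma_2=C_m\sigma_0(1+3\sqrt{\theta_1})^{2m},\quad\sigma_3=C_m\sigma_0\big\{1+(3+\sqrt kr_0)\sqrt{\theta_1}+3\sqrt{\theta_2}+\sqrt k\theta_1\big\}^{2m}.
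\]
Let $\mathcal C$ partition $[-r_0,r_0)^k$ into cubes of diameter at most $h/\{(K^2+2\sqrt k)K\sqrt{\theta_1}\}$. The remaining parameters are chosen in the proof of Lemma~\ref{lem:progress}, with $N\ge\bar s:=s_{d_*}$, and do not affect the choices above. From now on we work on the events of Lemma~\ref{lem:rip} with $N'=16^mN$ and of Lemma~\ref{lem:tail} with $n_c=|\mathcal C|$. By induction, for a node $B$ of depth $d$, at most $s_d$ rows are non-zero in $B$ or in $W$.

\begin{lemma}\label{lem:bounded}
The weights remain good and the matrices $B^\top\hat\Sigma B$ are invertible. There are at most $n$ restarts in total. When a node is completed, $\|B^\top\hat\Sigma B\|_2\le\theta_1$ and each of its tensors satisfies $\|T\|_F\le b:=3\sqrt{\theta_3}$.
\end{lemma}

\begin{proof}
Under good weights, invertibility follows from \eqref{eq:affine}. We verify the assumption of Lemma~\ref{lem:filter} for each call, given good weights and given that the preceding calls on the same line have passed. Every linear combination of $\Psi$ below has at most $N'$ terms.

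For $\Phi_1$ take $\varphi=\mu_I$ and use Lemma~\ref{lem:rip}. If the call passes, then $\|\hat\Sigma_{II}\|_2\le\theta_1$ and $\|(\hat\mu-\mu)_I\|\le3\sqrt{\theta_1}$. Since $AA^\top\preceq\hat\Sigma$, the rows of $A$ indexed by $I$ form a matrix of spectral norm at most $\sqrt{\theta_1}$.

For $\Phi_2$ take $\varphi=\Sigma_{\mathcal P}$, so that $\Phi_2-\varphi=H^{(2)}(x-\hat\mu;\Sigma)_{\mathcal P}$. Lemmas~\ref{lem:change} and~\ref{lem:rip} give the assumption with $\sigma_2$. If the call passes, then $\|(\hat\Sigma-\Sigma)_{\mathcal P}\|_F\le3\sqrt{\theta_2}$.

For $\Phi_3$ take $\varphi=0$. We now have $\|(\mu-\mu_c)_I\|\le(3+\sqrt kr_0)\sqrt{\theta_1}$ and $\|(\Sigma-\Sigma_B)_{\mathcal P}\|_F\le3\sqrt{\theta_2}+\sqrt k\theta_1$. The same two lemmas give the assumption with $\sigma_3$. If the call passes, then $\langle v,M_J\rangle=\Eh\{\I(\hat t\in c)v^\top\Phi_3\}\le3\sqrt{\theta_3}$ for every unit vector $v$.

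Each restart sets a new weight to zero, so there are at most $n$ of them.
\end{proof}

Progress is measured by $\Delta(B)=\|(I_p-BB^\top)W\|_F^2\in[0,kK^2]$, which does not depend on the weights.

\begin{lemma}\label{lem:progress}
The remaining parameters can be chosen so that, for a constant $\delta_3>0$ with $d_*\delta_3^2/2>kK^2$, the following holds. If a node $B$ has depth $d<d_*$ and $R(B)$ has distance at least $\eta$ from $\mathcal R_m(\eps)$, then $B$ has a child $B'$ with $\Delta(B')\le\Delta(B)-\delta_3^2/2$.
\end{lemma}

\begin{proof}
We use the weights with which the node was completed. Put $U=(I_p-BB^\top)W$, so that $\|U\|_2\le K$ and $U$ has at most $s_d$ non-zero rows.

\emph{Step 1: a witness.} The residual $x^\perp=x-\hat\mu-A\hat t$ has weighted mean zero and weighted covariance matrix $\Sigma_B$, and $B^\top x^\perp=0$. Define
\[
S=(I_k+U^\top\Sigma_BU)^{-1/2},\qquad y=SU^\top x^\perp=SW^\top x^\perp .
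\]
Then $\Eh yy^\top=I_k-S^2$. Let $t$ be the standardized version of $B^\top x$ in \eqref{eq:channel}. It is an invertible affine function of $\hat t$, so $y=Sz+Lt+a$ for some $L$ and $a$. By \eqref{eq:affine}, $\E\|y\|^2\le4k$ and $\E\|\hat t\|^2\le4k$. Lemma~\ref{lem:witness} thus gives an $M_0$-witness with $(1-\eps)\E q_t(y)\ge1+4\delta$.

\emph{Step 2: discretization.} For $c\in\mathcal C$, let $q_c$ be the value of the witness at the point $t$ that corresponds to $\hat t=t_c$, and put
\[
y_c=SU^\top(x-\mu_c)=y+SU^\top A(\hat t-t_c),\qquad F=\sum_c\I(\hat t\in c)q_c(y_c).
\]
By Lemma~\ref{lem:bounded}, $\Cov(\hat t)\succeq(K^2\theta_1)^{-1}I_k$. So an affine function of $\hat t$ whose covariance matrix is at most $\sigma^2I_k$ has Lipschitz constant at most $\sigma K\sqrt{\theta_1}$. This applies to $t$ with $\sigma=1$, and to $SU^\top A\hat t=SU^\top(x-\hat\mu)-y$ with $\sigma=K^2+2\sqrt k$. Both therefore vary by at most $h$ within a cube.

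The vector $\hat t$ falls outside the grid with probability at most $4k/r_0^2$. Hence \eqref{eq:envelope} gives $\E F\ge\E q_t(y)-hC_1-2\sqrt kC_1/r_0\ge\E q_t(y)-2\delta$ and $\E F^2\le C_1^2$. As $F$ is admissible, \eqref{eq:onesided} yields $\Eh F\ge1+\delta$. Writing $\gamma=\gamma_{I_k-S^2}$ and using $\gamma(q_c)\le1$, we obtain
\begin{align}\label{eq:excess}
\sum_c\Eh\big[\I(\hat t\in c)\{q_c(y_c)-\gamma(q_c)\}\big]\ge\delta .
\end{align}

\emph{Step 3: a tensor that sees $U$.} The Hermite expansion of $q_c$ is the polynomial identity
\[
q_c(y_c)-\gamma(q_c)=\sum_{j=1}^{2m}\frac1{j!}\big\langle\gamma(\nabla^jq_c),\,H^{(j)}(y_c;I_k-S^2)\big\rangle ,
\]
which holds by continuity also when $I_k-S^2$ is singular. Its coefficients are bounded by $CM_0$. Since $SU^\top\Sigma_BUS=I_k-S^2$, we have $H^{(j)}(y_c;I_k-S^2)=(SU^\top)^{\otimes j}H^{(j)}(x-\mu_c;\Sigma_B)$. By \eqref{eq:excess} and $\|S\|_2\le1$, the tensor $M$ of some pair $(c,j)$ satisfies $\|(U^\top)^{\otimes j}M\|_F\ge2\delta_1$, where $\delta_1=\min\{1,\delta/(CM_0|\mathcal C|)\}$.

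The entries of $M-T$ are at most $b/\sqrt N$ in absolute value, and only $s_d^j$ of them meet the non-zero rows of $U$. Hence $\|(U^\top)^{\otimes j}(M-T)\|_F\le K^{2m}\bar s^mb/\sqrt N$, which is at most $\delta_1$ for
\[
N=\lceil(bK^{2m}/\delta_1)^2\,\bar s^{2m}\rceil .
\]
Viewing $T$ as a $p\times p^{j-1}$ matrix, we conclude that $\|U^\top T\|_F\ge\delta_2:=\delta_1K^{-2m}$.

\emph{Step 4: a better frame.} Let $\varsigma_1\ge\varsigma_2\ge\cdots$ and $v_1,v_2,\dots$ be the singular values and left singular vectors of $T$, so that $\sum_i\varsigma_i^2\|U^\top v_i\|^2\ge\delta_2^2$. Since $\varsigma_i^2\le b^2/i$, the terms with $i>l_1:=\lceil2kK^2b^2/\delta_2^2\rceil$ contribute at most $\delta_2^2/2$. Thus $\|U^\top v_i\|\ge2\delta_3$ for some $i\le l_1$, where $\delta_3=\delta_2/(4b)$.

The entries deleted from $v_i$ are at most $(l_2s_d)^{-1/2}$ in absolute value. Deleting them changes $U^\top v_i$ by at most $K/\sqrt{l_2}$, which is at most $\delta_3$ for $l_2=\lceil K^2/\delta_3^2\rceil$. So a stored vector $\tilde v$ has $\|\tilde v\|\le1$ and $\|U^\top\tilde v\|\ge\delta_3$. If $\Pi$ projects onto the span of $B$ and the stored vectors, then
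\[
\|(I_p-\Pi)W\|_F^2=\|U\|_F^2-\|\Pi U\|_F^2\le\Delta(B)-\delta_3^2 .
\]
Some frame in this span has a column space containing that of $\Pi W$, and its value of $\Delta$ equals the left-hand side. On frames, $\Delta$ is $2kK^2$-Lipschitz in the spectral norm. It remains to take $\delta_*=\delta_3^2/(4kK^2)$ and $d_*=\lceil2kK^2/\delta_3^2\rceil+1$. None of $\delta_1,\delta_2,\delta_3,l_1,l_2,d_*$ depends on $\bar s$ or $N$, so the definitions are not circular.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:upper}]
We have $\bar s=O(s)$ and $N=O(s^{2m})$, so the sample size conditions of Lemmas~\ref{lem:rip} and~\ref{lem:tail} hold for large enough $C$. If every node had distance at least $\eta$ from $\mathcal R_m(\eps)$, then by Lemma~\ref{lem:progress} the function $\Delta$ would decrease by more than $kK^2$ along some branch, which is impossible. The nets lie in subspaces of bounded dimension and the depth is bounded, so the number of nodes is bounded. One attempt at a node costs $O(np^{2m}+n^3)$ operations, and there are at most $n+C$ attempts.
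\end{proof}

\section{Proof of Theorem \ref{theo:lower}}\label{sec:proof2}

The case $R=I_k$ is trivial, so let $d\ge1$ be the rank of $I_k-R$ and let $O\in\R^{k\times d}$ be an orthonormal basis of its range. Choose $a$, $L$ and $\Gamma$ such that the supremum $\lambda(t)\ge1$ in \eqref{eq:cost} satisfies $(1-\eps)\E\lambda(t)<1$.

The vector $(t,O^\top z)$ has a non-singular covariance matrix, because the Schur complement is $O^\top(I_k-R)O$. As $\lambda(t)$ is finite, $O^\top\Gamma O$ must also be non-singular. Put
\[
y=(O^\top\Gamma O)^{-1/2}O^\top(z-a-Lt)\in\R^d,\qquad \gamma=\gamma_{I_d}.
\]
Then $(t,y)$ is an invertible affine function of $(z,O^\top g)$. Moreover, $\E\{q(y)\mid t\}\le\lambda(t)\gamma(q)$ for all non-negative polynomials $q$ on $\R^d$ of degree at most $2m$.

\begin{lemma}\label{lem:mask}
Let $\nu_0$ be the distribution of $(t,y)$. There is a distribution $\nu=(1-\eps)\nu_0+\eps\nu_1$, with $y$ bounded under $\nu_1$, such that $\E_\nu\{q(y)\mid t\}=\gamma(q)$ for all polynomials $q$ of degree at most $2m+1$.
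\end{lemma}

\begin{proof}
Choose $h>0$ and $h'\ge0$ such that $\lambda'(t)=(1+h)\lambda(t)+h\E(\|y\|^{2m+1}\mid t)+h'$ has expectation $1/(1-\eps)$. On the polynomials of degree at most $2m+1$, define the linear functionals
\[
\ell_t(q)=\gamma(q)-\E\{q(y)\mid t\}/\lambda'(t).
\]
They are uniformly bounded. A non-negative polynomial has even degree, so $\ell_t(q)\ge\{h/(1+h)\}\gamma(q)\ge c_0\|q\|$ for $q\ge0$, with a constant $c_0>0$.

Hence the $\ell_t$ lie in a compact subset of the interior of the cone dual to the non-negative polynomials. By the bipolar theorem, this dual cone is the closure of the convex cone generated by point evaluations, and the two have the same interior. Cover the compact set by finitely many simplices within this interior and represent their vertices by point evaluations. We obtain points $y_1,\dots,y_l$, not depending on $t$, such that $\ell_t(q)=\sum_i\beta_i(t)q(y_i)$ with $\beta_i(t)\ge0$. Taking the weight vector of least norm makes it measurable in $t$.

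Define $\nu$ by
\[
\E_\nu f=(1-\eps)\,\E\Big\{f(t,y)+\lambda'(t)\sum_i\beta_i(t)f(t,y_i)\Big\}.
\]
For bounded $\chi$ we get $\E_\nu\{\chi(t)q(y)\}=(1-\eps)\E\{\chi(t)\lambda'(t)\}\gamma(q)$. Thus $\nu$ has mass one and the required conditional moments.
\end{proof}

\paragraph{The hidden subspace}
Let $s'=\lfloor(s-k)/d\rfloor$. As $p\ge s^2$, the last $p-k$ coordinates contain $ds'$ disjoint blocks of size $s'$. Assign $s'$ blocks to each column of a matrix $V\in\R^{(p-k)\times d}$. In each block, give the corresponding column a single entry $\pm1/\sqrt{s'}$, with uniformly random position and sign, independently over the blocks. Then $V^\top V=I_d$. Independently, let $u$ be uniform on $[-\sigma,\sigma]^d$, where $\sigma=s^{-2m-2}$. Put
\begin{align}\label{eq:planted}
x=(t,x'),\qquad x'=V(y+u)+(I_{p-k}-VV^\top)g',
\end{align}
where $g'$ is an independent standard normal vector.

If $(t,y)\sim\nu_0$, then for fixed $(V,u)$ the distribution $P$ of $x$ has the form \eqref{eq:model}. The singular values of $\Omega$ are ones and those of a fixed invertible matrix, which determines $K$. The signal is an affine function of $t$ and $V^\top x'$, so each loading vector has at most $k+ds'\le s$ non-zero elements. Thus $P\in\mathcal M(p,s,K)$. If instead $(t,y)\sim\nu$, then the distribution $P_{V,u}$ of $x$ has the form $(1-\eps)P+\eps Q$. Let $P_0$ be the distribution of $(t,g')$ under $\nu$, which does not depend on $(V,u)$.

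Set $c=\eta/\{32(m+1)\}$, $D=\lceil s^{2c}\rceil$ and $\varrho=D^2/s'$. Asymptotic statements below refer to $s\to\infty$. For an independent copy $V'$, the matrix $V^\top V'$ is diagonal. The number of positions shared by $V$ and $V'$ is binomial with parameters $ds'$ and $1/s'$. Therefore, for large $s$,
\begin{align}\label{eq:overlap}
\Pr(\|V^\top V'\|_2>\varrho)\le(ed/D^2)^{D^2}\le e^{-D^2}.
\end{align}

\begin{lemma}\label{lem:query}
For large $s$ and every query $f$, its expectation $\pi_0$ under $P_0$ is a valid answer for $P_{V,u}$ with probability at least $1-2e^{-D}$ over $(V,u)$.
\end{lemma}

\begin{proof}
We work in $L^2(P_0)$. Decompose $f=f_0+\dots+f_D+f_>$ according to the Hermite degree in $x'$, with coefficients depending on $t$. For $j\ge1$ we have $\|f_j\|^2\le v_0:=\pi_0(1-\pi_0)$. Let $\Pi_V$ be conditional expectation given $(t,V^\top x')$. It acts on the coefficient tensors of degree $j$ as $(VV^\top)^{\otimes j}$, so on that degree $\Pi_V\Pi_{V'}$ has norm at most $\|V^\top V'\|_2^j$.

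For $1\le j\le D$, let $\mathcal A$ be the set of $V$ with $\|\Pi_Vf_j\|^2>2\varrho^j\|f_j\|^2$, let $\alpha$ be its probability, and put $e_V=\Pi_Vf_j/\|\Pi_Vf_j\|$ on $\mathcal A$. Expanding the squared norm with an independent copy $V'$ and using \eqref{eq:overlap}, we get
\[
\alpha\sqrt{2\varrho^j}\,\|f_j\|\le\big\langle f_j,\E_V\{\I(V\in\mathcal A)e_V\}\big\rangle\le\|f_j\|\,(\alpha^2\varrho^j+e^{-D^2})^{1/2}.
\]
So $\alpha^2\le\varrho^{-D}e^{-D^2}$. The same argument applies to $f_>$ with the exponent $D$. Hence, with probability at least $1-e^{-D}$,
\begin{align}\label{eq:proj}
\|\Pi_Vf_j\|^2\le2\varrho^jv_0\quad(1\le j\le D),\qquad\|\Pi_Vf_>\|^2\le2\varrho^D .
\end{align}

Fix such a $V$, put $h_j(w)=H^{(j)}(w;I_d)/\sqrt{j!}$ for $w\in\R^d$, and write
\[
\E_{g'}f\{t,Vw+(I_{p-k}-VV^\top)g'\}=\sum_{j=0}^D\langle T_j(t),h_j(w)\rangle+E(t,w).
\]
Here $T_j$ is the symmetric coefficient tensor of $\Pi_Vf_j$, so that $\E_\nu\|T_j\|_F^2=\|\Pi_Vf_j\|^2$, and the remainder $E$ represents $\Pi_Vf_>$. The expectation $\pi$ of $f$ under $P_{V,u}$ then satisfies
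\begin{align}\label{eq:diff}
\pi-\pi_0=\sum_{j=1}^D\E_\nu\langle T_j(t),h_j(y+u)\rangle+\E_\nu E(t,y+u).
\end{align}

For $j\le2m+1$, Lemma~\ref{lem:mask} gives $\E_\nu\{h_j(y+u)\mid t\}=u^{\otimes j}/\sqrt{j!}$. For every $j\ge1$, the $L^4(\nu)$-norm of $\|h_j(y+u)\|_F$ is at most $(Cj)^j$, because $H^{(j)}(w;I_d)=\E(w+\mathrm ig)^{\otimes j}$ and $y$ is sub-exponential under $\nu$. By \eqref{eq:proj} and $D\sqrt\varrho\to0$, the sum in \eqref{eq:diff} is at most
\[
C\sqrt{v_0}\Big\{\sigma+\sum_{j=2m+2}^D(CD\sqrt\varrho)^j\Big\}=O\big(\sqrt{v_0}\,s^{-m-1+\eta/4}\big)=o\big(\sqrt{v_0/n}\big)
\]
in absolute value.

We split the remainder according to the size of $y$. We have $|E|\le1+\sum_{j=1}^D\|T_j\|_F\|h_j\|_F$. By H\"older's inequality and the same bounds, the event $\|y\|^2>D$ contributes at most $C\nu(\|y\|^2>D)^{1/4}=o(1/n)$.

On the event $\|y\|^2\le D$, we average over $u$. The distribution of $(t,y+u)$, restricted to this event, has density at most $C\sigma^{-d}e^D$ with respect to the distribution of $(t,V^\top x')$ under $P_0$. The average absolute contribution is thus at most $C\sigma^{-d}e^D\|\Pi_Vf_>\|\le e^{-2D}$ for large $s$, since $\varrho\to0$. By Markov's inequality, the contribution is at most $e^{-D}$ with probability at least $1-e^{-D}$ over $u$.

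Altogether, $\Delta=|\pi-\pi_0|$ satisfies $4\Delta\le\sqrt{v_0/n}+1/n$ with the stated probability. Let $v=\pi(1-\pi)$. Then $v_0\le v+\Delta$, so $4\Delta\le\sqrt{v/n}+\Delta/2+3/(2n)$. This implies $\Delta\le\max(1/n,\sqrt{v/n})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:lower}]
Answer each query by $\pi_0$ when this is valid, and by $\pi$ otherwise. Fix the random seed of the algorithm, and let $B_0$ be its output when all answers are $\pi_0$. The queries of that run and $B_0$ do not depend on $(V,u)$. By Lemma~\ref{lem:query}, the actual output equals $B_0$ with probability at least $1-2\exp(s^c-D)\to1$.

Let $\Pi$ project onto the column space of the last $p-k$ rows of $B_0$. Its rank is at most $s$, and $B_0^\top x$ is a linear function of $(t,\Pi x')$. Since $\E VV^\top\preceq(s')^{-2}I_{p-k}$, we have $\E\|\Pi V\|_F^2\le s/(s')^2\to0$.

Under $P$, the residual $z-R^{1/2}t$ is uncorrelated with $t$. By \eqref{eq:planted}, its cross-covariance with $\Pi x'$ has norm $O(\|\Pi V\|_2)$. As $\Cov(x)\succeq K^{-2}I_p$, it follows that $R(B_0)\preceq R+O(\|\Pi V\|_2^2)I_k$. So $R(B)\preceq R+\eta I_k$ with probability tending to one over $(V,u)$ and the seed. Some fixed $(V,u)$ then gives the claim.
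\end{proof}

\section{Proof of Theorem \ref{theo:bdp}}\label{sec:proof3}

\begin{proof}[Proof of (i)]
A non-negative polynomial in one variable is a sum of squares. Hence, for a scalar $y$, the supremum of $\E q(y)$ over non-negative $q$ of degree at most $2m$ with $\E q(g)\le1$ equals $\phi_1\{G_m(g)^{-1}G_m(y)\}$.

If $R_{jj}=0$, then $R^{1/2}e_j=0$ and $z_j$ is independent of $t$. Restrict \eqref{eq:cost} to polynomials in the $j$th coordinate. The supremum is infinite if $\Gamma_{jj}=0$, and otherwise at least $\lambda^*_m(z_j)$ for every $t$. Thus $\Lambda_m(R)\ge\lambda_m^*(z_j)$.

Equality holds for $R=I_k-e_je_j^\top$. Indeed, $t_i=z_i$ for $i\ne j$, so those coordinates of $z-a-Lt$ can be made zero, and $\Gamma$ can be taken proportional to $e_je_j^\top$. Consequently $\mathcal R_m(\eps)$ contains a matrix with $R_{jj}=0$ exactly when $\eps\ge\eps_m^*(z_j)$. The claim follows by compactness.
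\end{proof}

\begin{proof}[Proof of (iii)]
We have $\eps^*_m(z_j)=0$ if and only if $G_m(g)-G_m(a+bz_j)\succeq0$ for some $a$ and $b$. For $m=1$ this holds with $a=0$ and $b=1$. In general, the difference is a Hankel matrix whose top left element is zero. If it is positive semidefinite, its rows $0,\dots,m-1$ vanish in turn, since the diagonal element of each row after the first also occurs in the preceding row. So the condition says that $a+bz_j$ and $g$ share their moments up to order $2m-1$ and that $\E(a+bz_j)^{2m}\le\E g^{2m}$. For $m\ge2$ this forces $a=0$ and $b=1$. It then means that the cumulants of orders $3,\dots,2m-1$ vanish and that the cumulant of order $2m$ is non-positive.
\end{proof}

\begin{proof}[Proof of (ii)]
The assumption implies that $m\ge2$ and that $z_j$ is not Gaussian. As $\eps\to0$, the compact sets $\mathcal R_m(\eps)$ decrease to $\{R:\Lambda_m(R)=1\}$. It thus suffices to show that $\Lambda_m(R)=1$ implies $R_{jj}=1$.

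Take a minimizer $(S,L,a)$ in Lemma~\ref{lem:witness}. For almost every $t$, the functional $\ell(q)=\gamma_{I_k-S^2}(q)-\E\{q(y)\mid t\}$ is non-negative on non-negative polynomials of degree at most $2m$, and $\ell(1)=0$. By the Cauchy--Schwarz inequality, $\ell(q)^2\le\ell(1)\ell(q^2)=0$ for $q$ of degree at most two. Thus $\E(y\mid t)=0$ and $\Cov(y\mid t)=I_k-S^2$. Since $v^\top y$ is a function of $t$ for $v\in\ker S$, the matrix $S$ is invertible. It follows that $e=z-R^{1/2}t$ has zero conditional mean and a constant conditional covariance matrix given $t$.

Let $\psi_i$ be the logarithm of the characteristic function of $z_i$ near zero. The corresponding function for $(t,e)$ is
\[
\psi(u,v)=\sum_i\psi_i\big[\{R^{1/2}u+(I_k-R)v\}_i\big]+\text{a quadratic form in }(u,v).
\]
By the preceding paragraph, $\nabla_v\psi(u,0)=0$ and $\nabla_v^2\psi(u,0)$ is constant for small $u$. Let $\Delta(u)$ be the diagonal matrix with elements $\psi_i''\{(R^{1/2}u)_i\}-\psi_i''(0)$. Differentiating the first identity in $u$ and comparing both identities with their values at $u=0$ gives
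\[
(I_k-R)\Delta(u)R^{1/2}=0,\qquad (I_k-R)\Delta(u)(I_k-R)=0.
\]
Hence $(I_k-R)\Delta(u)=0$, and in particular $(1-R_{jj})\Delta_{jj}(u)=0$. If $0<R_{jj}<1$, then $\psi_j''$ is constant near zero and $z_j$ is Gaussian, a contradiction. The value $R_{jj}=0$ is excluded by (i).
\end{proof}

\begin{proof}[Proof of (iv)]
Let $\beta=\E z_j^4=\kappa+3$ and suppose that $G_2(a+bz_j)\preceq\lambda G_2(g)$. Consider the polynomials $f$ of degree at most two with $f(a)=1$. Expanding $f$ in the orthonormal basis $1$, $x$, $(x^2-1)/\sqrt2$ shows that
\[
\min_f\E f(g)^2=\{1+a^2+(a^2-1)^2/2\}^{-1}=2/(3+a^4)\le2/3.
\]
On the other hand, $f(a+bz_j)=1+c_1z_j+c_2z_j^2$ for some $c_1$ and $c_2$. By symmetry, its second moment is at least $1+2c_2+\beta c_2^2\ge1-1/\beta$. Thus $\lambda\ge\lambda_0:=3(\beta-1)/(2\beta)$.

For $a=0$ and $b^2=3/\beta$, we have
\[
\lambda_0G_2(g)-G_2(bz_j)=\frac{\beta-3}{2\beta}\begin{pmatrix}1&0&3\\0&3&0\\3&0&9\end{pmatrix}\succeq0 .
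\]
So $\lambda_2^*(z_j)=\lambda_0$, and $1-1/\lambda_0=\kappa/(3\kappa+6)$.
\end{proof}

\end{document}
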